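# Variance Approximation in Lattice GMRFs With Analytic Covariances: Aliasing Across Scales and the Optimal Number of Solves

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many linear solves are needed to approximate all variances of a Gaussian Markov random field with long correlations on a $d$-dimensional lattice. We assume that the covariance is analytic away from the diagonal, with derivative bounds that are summable over scales. For this class we construct a deterministic aliasing matrix with $O(\log^d(1/\epsilon))$ columns, shared by all wavelet scales, from which every covariance entry is recovered to within $\epsilon$. The count depends on neither the size of the field nor its correlation length. For small $\epsilon$ and lattices of side $n\ge 1/\epsilon$, it is optimal up to a constant among methods that see the model only through solves, including adaptive and randomized ones. In the same regime, the low-rank estimator of Malioutov, Johnson, Choi, and Willsky needs more columns by a factor of order $\log n$, whichever aliasing matrix is chosen for the class. We also find the optimal order for that estimator under power-law decay with sufficient smoothness.**

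***Index Terms*—Approximate variances, Gaussian Markov random fields, lower bounds, matrix probing, wavelets.**

## I. Introduction

A Gaussian Markov random field (GMRF) describes jointly Gaussian variables through an information matrix $J$, whose zeros express conditional independence [1]. Such models are widely used for spatial interpolation. The estimates come from one linear system in $J$. Their error variances form the diagonal of $P=J^{-1}$ and are much harder to obtain.

One approach factors $J$ and extracts the diagonal from the factors, possibly in compressed form [2]. Another, which we follow here, uses only a solver for $J$. Its cost is measured by the number of solves, that is, of products $Pv$.

Malioutov, Johnson, Choi, and Willsky [3] proposed the approximation

$$\hat P_{ii}=[PBB^T]_{ii},\tag{1}$$

where the aliasing matrix $B$ has few columns. For long correlations they build $B$ by splicing well-separated wavelets with random signs. Each scale has its own columns, so correlation length $L$ calls for about $\log L$ groups of columns. Their main result [3, Prop. 1] concerns one-dimensional covariances that are smooth off the diagonal and decay exponentially or as a power $p$. It states that the errors stay bounded as the field grows, and tend to zero as the separation grows. For dimension $d$ and $m$ vanishing moments, they indicate the condition $p+m>d/2$.

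Estimators of the form (1) also underlie stochastic and coloring-based probing [4]–[7], and have been combined with deflation [8]. A different line of work reconstructs a hierarchical approximation of the whole matrix. Peeling [9], and the methods with proven approximation guarantees in [10] and [11], spend new products at every level. For elliptic solution operators, Schäfer and Owhadi [12] use $O(\log N\log^d(N/\epsilon))$ products on $N$ nodes, and $O(\log^{d+1}(1/\epsilon))$ in the continuum.

Levitt and Martinsson [13] and Yesypenko and Martinsson [14] reuse one random sketch at all levels; see also [15] for exact recovery. When the hierarchical structure is only approximate, reuse passes errors from each level to the next. We know of no error bound for these methods that is uniform in the number of levels. The methods of [9]–[15] adapt their bases to the matrix, so they also apply beyond the smooth classes considered here. We claim no improvement outside those classes.

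Our main result, Theorem 1, shows that all scales can share the same columns, with an error that does not grow with the number of scales. We combine the nonstandard wavelet form of Beylkin, Coifman, and Rokhlin [16] with a fine-to-coarse sweep in the spirit of [13] and [14]. The new ingredients are a matrix $B$ that is exactly locally orthogonal at every scale at once, and a stability estimate for the sweep.

We also prove lower bounds, which show that no choice of $B$ in (1) achieves the same result. Table I gives the resulting numbers of solves. For example, take a long chain with an analytic power-law covariance. The best worst-case error of (1) with $M$ solves is $e^{-\Theta(\sqrt M)}$, whereas the best possible error, which our method attains, is $e^{-\Theta(M)}$.

**Table I.** Solves needed for root-mean-square error $\epsilon$ at every node, for small $\epsilon$ and side $n\ge1/\epsilon$. The classes are defined in Section II.

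| Covariance class | Estimators (1) | Any method using only solves |
|---|---|---|
| Analytic, summable over scales | $\Theta(\log n\,\log^d(1/\epsilon))$ | $\Theta(\log^d(1/\epsilon))$ |
| Analytic, power law $p>0$ | $\Theta(\log^{d+1}(1/\epsilon))$ | $\Theta(\log^d(1/\epsilon))$ |
| $m\ge1$ derivatives, power law $p>0$, $p+m>d/2$ | $\Theta(\epsilon^{-d/(p+m)})$ | The same, up to a logarithmic factor |

Section II defines the models and the wavelets. Section III sharpens the analysis of (1). Section IV presents aliasing across scales and the main theorem, and Section V states the lower bounds. The longer proofs are in the Appendices.

## II. GMRF Models With Smooth Covariances

The variables of interest lie on $V=\{1,\dots,n\}^d$, and $N=n^d$. Their covariance $P$ is either $J^{-1}$ or, in a multiscale model with hidden variables, the block of $J^{-1}$ indexed by $V$. In both cases one solve gives one product $Pv$.

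We write $|x|$ for the maximum norm, $\|x\|$ for the Euclidean norm, and $e_i$ for the standard basis vectors. Derivatives are measured by

$$|\nabla^kf(x)|=\max_{|u|\le1}|(u\cdot\nabla)^kf(x)|.$$

As in [3], we regard each column of $P$ as samples of a function that may be singular on the diagonal. Thus $P_{ij}=f_j(i)$ for $i\neq j$, where $f_j$ is defined on $\{x\in[1,n]^d:|x-j|\ge1\}$ and has the continuous derivatives required below. Fix $\gamma\ge32\sqrt d$. Increasing $\gamma$ only enlarges the following classes.

A covariance belongs to $\mathcal A$ if there are weights $w_0,w_1,\ldots\ge0$ with $\sum_tw_t\le1$ such that, for all $j$ and all $k\ge1$,

$$|\nabla^kf_j(x)|\le w_t\,k!\,\gamma^k|x-j|^{-k}\qquad\text{when }4^t\le|x-j|<4^{t+1}.\tag{2}$$

The weights need not be known, stationarity is not assumed, and (2) places no condition on the diagonal.

For $p>0$ and $m\in\{1,2,\dots,\infty\}$, a covariance belongs to $\mathcal P_{p,m}$ if, for all $j$, $P_{jj}\le1$ and

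$$|\nabla^kf_j(x)|\le k!\,\gamma^k|x-j|^{-p-k}\qquad\text{for all integers }0\le k\le m.\tag{3}$$

Note that $(1-4^{-p})\mathcal P_{p,\infty}\subset\mathcal A$. Our estimators are linear in $P$, so a different amplitude simply rescales the errors.

A method has *accuracy* $\epsilon$ on a class if $\mathbb E(\hat P_{ii}-P_{ii})^2\le\epsilon^2$ for every $P$ in the class and every $i$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and $\gamma$, and on $p$ and finite $m$ where these appear.

*1) Examples:* Let $g(x)=\int_0^\infty e^{-\alpha\|x\|^2}d\mu(\alpha)$ for a finite positive measure $\mu$. This family includes $e^{-\|x\|/L}$, $(1+\|x\|^2/L^2)^{-p/2}$, and the Matérn covariances.

For complex $|z|\le|x|/\gamma$ and real $|u|\le1$, the number $\zeta=\sum_b(x_b+zu_b)^2$ is within $\|x\|^2/6$ of $\|x\|^2$. Apply Cauchy's estimate to $e^{-\alpha\zeta}$ and to $e^{-\alpha\zeta}-1$. For $k\ge1$ it bounds the $k$th derivative of the integrand by

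$$k!\,\gamma^k|x|^{-k}\min\{2d\alpha|x|^2,\ e^{-\alpha|x|^2/2}\}.$$

The suprema of the last factor over the shells in (2) sum to at most $C$, uniformly in $\alpha$. Hence $g(i-j)/(Cg(0))$ satisfies (2), with one constant for all correlation lengths.

### A. Polynomial Wavelets

We use discrete polynomial wavelets [17], which need no special treatment at the boundary. Let $S$ be the least integer with $4^S>n$. At scale $s\in\{0,\dots,S\}$, cut $\{1,\dots,n\}$ after every positive multiple of $4^s$ that is at most $n-4^s$. Products of the resulting intervals are the *boxes* of scale $s$.

These partitions are nested. Scale $0$ consists of single nodes, and scale $S$ consists of $V$ alone. A side of a box has fewer than $2\cdot4^s$ nodes, and at least $4^s$ if $s<S$. Each box has at most $7^d$ children. We number the intervals consecutively and write $|\tau-\tau'|$ for the distance between the index vectors of two boxes of the same scale. Passing to parents does not increase this distance.

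Fix an integer $q\ge1$. For a box $\tau$ of scale $s<S$, let $\mathcal V_\tau\subset\mathbb R^V$ consist of the polynomials of degree less than $q$ in each coordinate, restricted to $\tau$ and extended by zero. At scale $S$ put $\mathcal V_\tau=\{0\}$. For $s\ge1$, let $\mathcal V_\tau^+$ be the sum of the spaces of the children of $\tau$. Its dimension is at most $(7q)^d$. The *wavelets* of $\tau$ are an orthonormal basis of

$$\mathcal W_\tau=\mathcal V^+_\tau\ominus\mathcal V_\tau.$$

Let $\Pi_\tau,\Pi_\tau^+,Q_\tau$ be the orthogonal projectors onto $\mathcal V_\tau,\mathcal V_\tau^+,\mathcal W_\tau$. Let $\Pi_s$ and $Q_s$ be the sums of $\Pi_\tau$ and $Q_\tau$ over scale $s$. Then

$$\Pi_0=I,\qquad \Pi_S=0,\qquad Q_s=\Pi_{s-1}-\Pi_s.$$

For $r\ge1$, let $\rho_s(r)$ be the largest value of

$$\min_{g\in\mathcal V_\tau}\ \max_{i\in\tau}|P_{ij}-g_i|$$

over scale-$s$ boxes with $|\tau-\tau'|=r+1$ and nodes $j\in\tau'$. It is zero if there are no such boxes.

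*Lemma 1 (Wavelet Estimates):* For $1\le s\le S$, the squared norms of $\Pi_{s-1}e_i$, $\Pi_se_i$, and $Q_se_i$ are at most

$$\lambda_s=(128q^2)^d\,4^{-ds}.\tag{4}$$

Moreover,

$$\sum_s\rho_s(r)\le3(\gamma/r)^q\quad\text{on }\mathcal A,\qquad\quad \rho_s(r)\le(\gamma/r)^q(r4^s)^{-p}\quad\text{on }\mathcal P_{p,m}\text{ if }q\le m.\tag{5}$$

*Proof:* A univariate polynomial $f$ of degree less than $q$ satisfies

$$\max_{1\le i\le h}f(i)^2\le\frac{32q^2}{h}\sum_{i=1}^hf(i)^2.$$

This is trivial if $h<8q^2$. Otherwise we use Markov's inequality $\|f'\|_\infty\le2q^2\|f\|_\infty/(h-1)$ on $[1,h]$. It shows that $|f|\ge\|f\|_\infty/2$ on a subinterval of length $(h-1)/(4q^2)$, which contains at least $h/(8q^2)$ integers. The diagonal of the one-dimensional projector is therefore at most $32q^2/h$. Tensor products with $h\ge4^{s-1}$ give (4) for $\Pi_{s-1}$, and hence for $\Pi_s$ and $Q_s$.

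For (5), expand $f_j$ about the center of $\tau$ to total degree $q-1$. The convex hull of $\tau$ has half-width less than $4^s$, and its points lie at distances in $[r4^s,6r4^s]$ from $j$. Taylor's remainder and (3) give the second bound. Under (2), the remainder is at most $(\gamma/r)^q(w_{s+a}+w_{s+a+1}+w_{s+a+2})$, where $a=\lfloor\log_4r\rfloor$. Summing over $s$ gives the first bound. ∎

## III. Low-Rank Variance Approximation With Separate Scales

### A. Constructing B

We first ask what the estimator (1) can achieve. At scale $s$, choose a separation $\ell_s\ge2$. Color each wavelet by its position in the basis of its box, together with the index of the box modulo $\ell_s$. Following [3], add the wavelets of each color with independent random signs. The resulting matrix $B_s$ has at most $(7q\ell_s)^d$ columns and satisfies $\mathbb EB_sB_s^T=Q_s$. Put $B_s=0$ for $s>S$.

Under power-law decay we make two changes to the construction of [3]. First, the separations may decrease with scale, as sample sizes do in multilevel Monte Carlo [18]. Second, all scales beyond some $s_0$ are represented by one randomly chosen scale, as in randomized truncation [19]. Let $\theta=\min\{p,1/2\}$, draw $t>s_0$ with probability $\pi_t=(4^\theta-1)4^{-\theta(t-s_0)}$, and set

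$$B=[\,B_1,\ \dots,\ B_{s_0},\ \pi_t^{-1/2}B_t\,].\tag{6}$$

### B. Properties of the Approximation

Both (6) and $[B_1,\dots,B_S]$ satisfy $\mathbb EBB^T=I$, so (1) is unbiased. Appendix A proves the following quantitative form of [3, Prop. 1]. It holds in every dimension and at the boundary.

*Proposition 1 (Separate Scales):* For $n\ge2$ and $0<\epsilon\le1/2$, there is an unbiased estimator of the form (1) with accuracy $\epsilon$ and at most

- (a) $C\log n\,\log^d(1/\epsilon)$ columns on $\mathcal A$;
- (b) $C\log^{d+1}(1/\epsilon)$ columns on $\mathcal P_{p,\infty}$;
- (c) $C\epsilon^{-d/\nu}$ columns on $\mathcal P_{p,m}$, if $m$ is finite and $\nu=p+m>d/2$.

Section V shows that all three orders are the best possible for (1). Improving (a) and (b) therefore requires a different way of processing $PB$.

## IV. Constructing B With Aliasing Across Scales

### A. Local Orthogonality at Every Scale

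Fix an integer $\ell\ge1$. For a box $\tau$ of scale $s\ge1$, define the projector

$$U_\tau=\sum_{|\tau'-\tau|\le\ell}\Pi^+_{\tau'}.$$

Its rank is bounded independently of the scale. We want a single matrix $B^T$ to be an isometry on the range of every $U_\tau$.

*Lemma 2 (Shared Columns):* For $M=(4\ell+1)^d(7q)^d$, there is $B\in\mathbb R^{N\times M}$ such that

$$U_\tau BB^TU_\tau=U_\tau\qquad\text{for all boxes }\tau\text{ of all scales }s\ge1.\tag{7}$$

*Proof:* It suffices that $B^T$ preserve inner products between $\mathcal V^+_\tau$ and $\mathcal V^+_{\tau'}$ whenever $|\tau-\tau'|\le2\ell$, including $\tau=\tau'$. We define $B^T$ on the wavelet spaces, from scale $S$ down to scale $1$.

When scale $s$ is reached, $B^T$ is already defined on the range of $\Pi_s$. It preserves inner products between $\mathcal V_\tau$ and $\mathcal V_{\tau'}$ for $|\tau-\tau'|\le2\ell$, because the parents of these boxes are also within distance $2\ell$. At scale $S$ this statement is vacuous.

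Visit the boxes $\tau$ of scale $s$ in any order. Consider the boxes $\tau'$ with $|\tau'-\tau|\le2\ell$. Map $\mathcal W_\tau$ isometrically into the orthogonal complement of all their spaces $B^T\mathcal V_{\tau'}$ and all their previously defined spaces $B^T\mathcal W_{\tau'}$. There is enough room, since the dimensions of these spaces and of $\mathcal W_\tau$ add up to at most $M$. All the required inner products at scale $s$ are then preserved. ∎

The construction resembles the sequential orthogonal representations of graphs in [20]. All coarser wavelets act near $\tau$ only through the few spaces $\mathcal V_{\tau'}$, so the number of constraints does not grow with the number of scales.

### B. Recovering the Covariance

Let $P_s=\Pi_sP\Pi_s$ and $G_s=Q_sP\Pi_{s-1}$. Since $P$ is symmetric, $P_{s-1}=P_s+G_s+\Pi_sG_s^T$. Consequently

$$P=\sum_{s=1}^S(G_s+\Pi_sG_s^T),\qquad\quad P_sB=\Pi_s(P_{s-1}B-G_s^TB).\tag{8}$$

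The first identity is the nonstandard form of [16]. Smoothness makes $G_s$ nearly block banded, so by (7) it can be read approximately from $P_{s-1}B$. The second identity then supplies $P_sB$ without another solve.

We therefore compute $Y_0=PB$ and, for $s=1,\dots,S$, set

$$\hat G_s=\sum_{\tau\text{ of scale }s}Q_\tau Y_{s-1}B^TU_\tau,\qquad\quad Y_s=\Pi_s(Y_{s-1}-\hat G_s^TB).\tag{9}$$

The approximation is

$$\hat P=\sum_{s=1}^S(\hat G_s+\Pi_s\hat G_s^T).\tag{10}$$

### C. Error Analysis

*1) Stability:* For $s\ge1$, consider the array indexed by pairs of scale-$s$ boxes whose entries are $\|Q_\tau P\Pi^+_{\tau'}\|_F$ if $|\tau-\tau'|>\ell$, and zero otherwise. Let $\delta_s$ be the largest of its row and column sums. To allow for an iterative solver, let $Y_0=PB+Z_0$, where each row of $Z_0$ has Euclidean norm at most $\delta_0$.

*Lemma 3 (Stability):* For every symmetric $P$ and every $B$ satisfying (7), the approximation (10) obeys

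$$\max_{i,j}|\hat P_{ij}-P_{ij}|\le14\,\big(256\,q^2\sqrt\ell\,\big)^d\sum_{s=0}^S4^{-ds}\delta_s.\tag{11}$$

*2) Unbiased variant:* The approximation (10) is deterministic. One more solve makes it unbiased. Draw $t\ge1$ with probability $1/(t(t+1))$. Let $z$ be the sum of all wavelets of scale $t$ with independent random signs, and let $z=0$ if $t>S$. Define

$$\tilde P_{ii}=\hat P_{ii}+t(t+1)\,z_i\,[(P-\hat P)z]_i.\tag{12}$$

Since $\mathbb E[t(t+1)zz^T]=\sum_sQ_s=I$, we have $\mathbb E\tilde P_{ii}=P_{ii}$.

*Theorem 1 (Errors Independent of Size and Correlation Length):* Let $q>d$ and $\ell=\lceil4\gamma\rceil$. Let $B$ be the matrix of Lemma 2, which has $M=Cq^d$ columns.

- (a) For every $n$ and every $P\in\mathcal A$,
$$\max_{i,j}|\hat P_{ij}-P_{ij}|\le C\,(2^{-q}+q^{2d}\delta_0).$$
In particular, for $\epsilon\le1/2$, at most $C\log^d(1/\epsilon)$ exact, nonadaptive solves give every entry to within $\epsilon$.
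- (b) If $P\in\mathcal P_{p,\infty}$ and the solves are exact, the unbiased approximation (12) has variance at most $C4^{-q}$.
- (c) Apart from the solves, constructing $B$ and computing the diagonal of $\hat P$ take $O(NM^2+M^3)$ arithmetic operations.

Lemma 3 and Theorem 1 are proved in Appendix B.

## V. Lower Bounds on the Number of Solves

A *solve-based method* knows the class and the lattice, and learns about $P$ only from at most $M$ exact products $Pv$. It may choose the vectors adaptively and at random, and process the results in any way. An *aliasing estimator* is the special case (1), where the distribution of $B\in\mathbb R^{N\times M}$ may depend on the class but not on the particular $P$. Neither is required to be unbiased.

*Theorem 2 (Optimality):* There are constants $c,\epsilon_0>0$ such that the following holds for $\epsilon<\epsilon_0$ and $n\ge1/\epsilon$. For finite $m$, assume $\nu=p+m>d/2$.

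(a) A solve-based method with accuracy $\epsilon$ needs

$$M\ge c\log^d(1/\epsilon)\ \text{ on }\mathcal A\text{ and on }\mathcal P_{p,\infty},\qquad M\ge c\big(\epsilon\sqrt{\log(1/\epsilon)}\big)^{-d/\nu}\ \text{ on }\mathcal P_{p,m}.$$

(b) An aliasing estimator with accuracy $\epsilon$ needs

$$M\ge c\log n\,\log^d(1/\epsilon)\ \text{ on }\mathcal A,\qquad M\ge c\log^{d+1}(1/\epsilon)\ \text{ on }\mathcal P_{p,\infty},\qquad M\ge c\,\epsilon^{-d/\nu}\ \text{ on }\mathcal P_{p,m}.$$

The proof is in Appendix C. These bounds concern the covariance classes. They do not restrict methods that read the entries of $J$ or exploit a known sparsity pattern of $P^{-1}$.

## VI. Conclusion

For lattice covariances satisfying (2), a group of columns for every scale is an unavoidable cost of the estimator (1). Sharing the columns and removing the scales one after another eliminates this cost, and attains the optimal order $\log^d(1/\epsilon)$.

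The results are theoretical. Our constants are large, and we report no experiments. The smoothness assumption can fail for a posterior covariance at isolated measurement sites. A logarithmic gap also remains in the last entry of Table I. A natural next question is whether Lemma 3 has an analogue when the local spaces must be learned from the same solves.

## Appendix A: Errors With Separate Scales

We prove Proposition 1. Fix a node $i$, let $\tau$ be its box at scale $s$, and put $X_s=[PB_sB_s^T]_{ii}$. Only the wavelets of $\tau$ can be nonzero at $i$, and their colors are distinct. Writing $\psi'\sim\psi$ for different wavelets of the same color, we have

$$X_s=[PQ_s]_{ii}+\sum_{\psi\text{ of }\tau}\ \sum_{\psi'\sim\psi}\sigma_\psi\sigma_{\psi'}\,\psi(i)\,(P\psi')_i.$$

The sign products are uncorrelated, as in [3, Eq. (24)]. The other boxes involved lie at distances $a\ell_s$ from $\tau$, with $a\ge1$, and there are at most $Ca^{d-1}$ of them for each $a$. Each satisfies $\|Q_{\tau'}Pe_i\|^2\le(2\cdot4^s)^d\rho_s(a\ell_s-1)^2$. By (4),

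$$\operatorname{Var}X_s\le Cq^{2d}\sum_{a\ge1}a^{d-1}\rho_s(a\ell_s-1)^2.\tag{13}$$

For (a), use all scales, with $q>d$ and $\ell_s=\lceil8\gamma\rceil$. Then $\gamma/(a\ell_s-1)\le1/(4a)$. By (5) and (13), the total variance is at most $Cq^{2d}16^{-q}$, and there are at most $Cq^d\log n$ columns. Take $q$ of order $\log(1/\epsilon)$.

On $\mathcal P_{p,m}$, the bound $|[Q_s]_{ij}|\le\lambda_s$ and the inequality $\theta<d$ give

$$|\mathbb EX_s|\le\lambda_s\sum_{j\in\tau}\max\{1,|i-j|\}^{-\theta}\le Cq^{2d}4^{-\theta s}.$$

For both parameter choices below, (5) and (13) then give $\mathbb EX_s^2\le Cq^{4d}4^{-2\theta s}$. The random scale in (6) has second moment $\sum_{s>s_0}\mathbb EX_s^2/\pi_s$. Hence

$$\operatorname{Var}\hat P_{ii}\le\sum_{s\le s_0}\operatorname{Var}X_s+Cq^{4d}4^{-2\theta s_0}.\tag{14}$$

For (b), keep $q>d$ and $\ell_s=\lceil8\gamma\rceil$, and take $s_0=q$. There are at most $Cq^{d+1}$ columns, and (14) is at most $Ce^{-cq}$.

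For (c), take $q=m$, a parameter $h\ge1$, and $s_0=\lfloor(2\nu/\theta)\log_4h\rfloor$. Put $\ell_s=\lceil2h\,4^{-\theta s/(2\nu)}\rceil$ for $s\le s_0$, and $\ell_s=2$ otherwise. The number of columns is at most $Ch^d$. Since $2\nu>d$, the series in (13) converges, and

$$\operatorname{Var}X_s\le C4^{-2ps}\ell_s^{-2\nu}\le C4^{-\theta s}h^{-2\nu}\qquad(s\le s_0).$$

The last term of (14) is at most $Ch^{-4\nu}$. Take $h=C\epsilon^{-1/\nu}$. ∎

## Appendix B: Stability of Aliasing Across Scales

### A. Proof of Lemma 3

*1) Error recursion:* Put $Z_s=Y_s-P_sB$ and $E_s=\hat G_s-G_s$. With sums over the boxes of scale $s$, define

$$F_s=\sum_\tau Q_\tau P(\Pi_{s-1}-U_\tau),\qquad\quad \Delta_s=\sum_\tau Q_\tau(F_sB+Z_{s-1})B^TU_\tau.$$

We have $Q_\tau Y_{s-1}=Q_\tau PU_\tau B+Q_\tau(F_sB+Z_{s-1})$. Multiply on the right by $B^TU_\tau$ and use (7). Together with (8) and (9), this gives

$$E_s=\Delta_s-F_s,\qquad\quad Z_s=\Pi_s(Z_{s-1}-\Delta_s^TB+F_s^TB).\tag{15}$$

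*2) One step:* Write $\|X\|_\Omega$ for the Frobenius norm of the rows of $X$ indexed by $\Omega$. Let $\Omega$ be a union of scale-$s$ boxes. Let $\Omega^+$ be the union of the scale-$s$ boxes within distance $\ell$ of them, and let $b$ be the number of boxes in $\Omega^+$.

By (7), the matrices $B^TU_\tau$, $\Pi^+_\tau B$, and $Q_\tau B$ have spectral norm at most one. The triangle inequality over blocks therefore shows, for every box $\tau$, that

$$\|F_s\|_\tau,\quad\|F_s^T\|_\tau,\quad\|F_sB\|_\tau,\quad\|F_s^TB\|_\tau\ \le\ \delta_s.\tag{16}$$

Applying the bound on $B^TU_\tau$ box by box also gives

$$\|\Delta_s\|_\Omega\le\|Q_sZ_{s-1}\|_\Omega+\|F_sB\|_\Omega.\tag{17}$$

For $j\in\tau'$, the column $\Delta_se_j$ is a combination of wavelets of boxes within distance $\ell$ of $\tau'$. It thus lies in the range of $U_{\tau'}$, where $B^T$ is an isometry. Hence

$$\|\Delta_s^TB\|_\Omega=\|\Delta_s^T\|_\Omega\le\|\Delta_s\|_{\Omega^+}.\tag{18}$$

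The projectors $\Pi_s$ and $Q_s$ act within boxes and have orthogonal ranges. Combining (15)–(18), we obtain

$$\begin{aligned}\|Z_s\|_\Omega&\le\|\Pi_sZ_{s-1}\|_{\Omega^+}+\|Q_sZ_{s-1}\|_{\Omega^+}+2\sqrt b\,\delta_s\\&\le\sqrt2\,\|Z_{s-1}\|_{\Omega^+}+2\sqrt b\,\delta_s.\end{aligned}\tag{19}$$

*3) Iteration:* Fix a box $\tau$ of scale $s$. By (16) and (17),

$$\|\Delta_s\|_\tau+\|F_s\|_\tau\le\|Z_{s-1}\|_\tau+2\delta_s.$$

Apply (19) at scales $s-1,\dots,1$, starting from $\Omega=\tau$ and enlarging the set at each step. All the resulting sets have sides at most

$$2\cdot4^s+\sum_{t<s}4\ell\,4^t\le4\ell\,4^s.$$

They therefore contain at most $(4\ell)^d4^{d(s-t)}$ boxes of scale $t$. The case $t=0$ bounds the contribution of $Z_0$. It follows that

$$\|E_s\|_\tau\le\|\Delta_s\|_\tau+\|F_s\|_\tau\le\eta_s:=2(4\ell)^{d/2}\sum_{t=0}^s2^{(d+1/2)(s-t)}\delta_t.\tag{20}$$

*4) Entries:* We have $E_s=Q_sE_s\Pi_{s-1}$, and $Q_se_i$ is supported in one box. By (4) and (20), every entry of $E_s$ and of $\Pi_sE_s^T$ has magnitude at most $\lambda_s\eta_s$. Thus

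$$|\hat P_{ij}-P_{ij}|\le2\sum_s\lambda_s\eta_s\le4\,\big(256\,q^2\sqrt\ell\,\big)^d\sum_t4^{-dt}\delta_t\ \sum_{r\ge0}2^{(1/2-d)r}.$$

The last series is less than $3.5$ for every $d\ge1$, which proves (11). ∎

This series is the reason for the scale ratio four. With ratio two, the corresponding series would diverge for $d=1$.

### B. Proof of Theorem 1

If $|\tau-\tau'|=r+1$, then $\|Q_\tau P\Pi^+_{\tau'}\|_F\le(2\cdot4^s)^d\rho_s(r)$, because $Q_\tau$ annihilates $\mathcal V_\tau$. At most $Cr^{d-1}$ boxes lie at this distance from a given box. Hence

$$4^{-ds}\delta_s\le C\sum_{r\ge\ell}r^{d-1}\rho_s(r)\qquad(s\ge1).\tag{21}$$

For $q>d$ and $\ell=\lceil4\gamma\rceil$,

$$\sum_{r\ge\ell}r^{d-1}(\gamma/r)^q\le2\ell^d(\gamma/\ell)^q\le C4^{-q}.$$

By (5), $\sum_{s\ge1}4^{-ds}\delta_s\le C4^{-q}$ on $\mathcal A$. Lemma 3 and the inequality $q^{2d}4^{-q}\le C2^{-q}$ prove (a).

For (b), let $E=\hat P-P$, so that $E^T=\sum_s(E_s^T+E_s\Pi_s)$. A vector $\sigma$ of independent signs satisfies $\mathbb E(u^T\sigma)^2(v^T\sigma)^2\le3\|u\|^2\|v\|^2$. Therefore

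$$\operatorname{Var}\tilde P_{ii}\le3\sum_{t=1}^St(t+1)\,\lambda_t\,\|Q_tE^Te_i\|^2.\tag{22}$$

Now $Q_tE_s^T=0$ for $s>t$, and $Q_tE_s=0$ for $s\ne t$. By (4) and (20), $\|E_s^Te_i\|\le\sqrt{\lambda_s}\,\eta_s$. By (16), (18), and (20), $\|E_t^T\|_\tau\le C\eta_t$, so $\|E_t\Pi_te_i\|\le C\sqrt{\lambda_t}\,\eta_t$. Thus

$$\sqrt{\lambda_t}\,\|Q_tE^Te_i\|\le Cq^{2d}\sum_{s\le t}2^{-d(t-s)}\,4^{-ds}\eta_s.\tag{23}$$

On $\mathcal P_{p,\infty}$, (5) and (21) give $4^{-ds}\delta_s\le C4^{-q}4^{-ps}$. In view of (20), the sum in (23) is at most $C4^{-q}$ times a convolution of three decaying geometric sequences. So (23) is at most $Cq^{2d}4^{-q}2^{-ct}$. Substitution in (22) proves (b).

For (c), scales $s<S$ with $2\cdot4^s\le q$ have $Q_s=0$ and can be skipped. The other scales contain $O(1+N/q^d)$ boxes in total. Represent each $\mathcal V_\tau$ and $\mathcal W_\tau$ in the orthonormal coordinates of the children of $\tau$. Forming these bases, choosing the isometry in Lemma 2, and evaluating (9) then take a bounded number of operations per box on matrices of order $O(M)$. The same holds for the coarse-to-fine passes that assemble $B$ and the diagonal blocks of (10). Each box thus costs $O(M^3)$ operations. ∎

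## Appendix C: Proof of the Lower Bounds

### A. Test Functions

Fix an integer $q\ge1$ and let $D=(d+1)q$. For a polynomial $g$, let $\|g\|_1$ be the sum of the magnitudes of its coefficients. A *test function of width* $R\ge1$ is

$$\phi(x)=g_1(y)e^{-D\|y\|^2}+g_3(y)e^{-3D\|y\|^2},\qquad y=x/R,$$

where $g_1,g_3$ have total degree at most $D$ and $\|g_1\|_1,\|g_3\|_1\le1$. We will use the elementary bounds

$$\max\{1,|y|\}\le e^{\|y\|^2/2},\qquad\quad\sum_{i\in V}e^{-\|i/R\|^2/2}\le(2R)^d.\tag{24}$$

*Lemma 4 (Admissible Products):* If $\phi,\phi'$ are test functions of width $R$ and $p>0$, then for all $k\ge0$ and all $x,j\in\mathbb R^d$,

$$|\nabla^k\phi(x)|\,|\phi'(j)|\le C^q\,k!\,\gamma^kR^p\max\{R,|x-j|\}^{-p-k}.\tag{25}$$

*Proof:* Put $y=x/R$, $y'=j/R$, $a=\max\{1,\|y\|,\|y'\|\}$, and $r=\max\{1,|y-y'|\}\le2a$. Displace $y$ by $v=zu$, with real $|u|\le1$ and complex $|z|\le r/\gamma$. Then $\|v\|\le a/16$, so $\sum_b(y_b+v_b)^2$ is within $a^2/6$ of $\|y\|^2$.

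At the displaced point, $|\phi|\le2(2a)^De^{-D\|y\|^2+Da^2/2}$. Also $|\phi'(j)|\le2a^De^{-D\|y'\|^2}$. Since $\|y\|^2+\|y'\|^2\ge a^2-1$, the product is at most

$$4\big(2e\,a^2e^{-a^2/2}\big)^D\le C^qr^{-p}.$$

Cauchy's estimate, with radius $Rr/\gamma$ in the variable $x$, gives (25). ∎

Thus $\phi(x)\phi'(j)$ satisfies (3) after division by $C^qR^p$. It satisfies (2) after division by $C^q$ alone. To see this, take $p=1$ and $k\ge1$ in (25). The resulting weight is at most $C^q\min\{|x-j|/R,\ R/|x-j|\}$, whose suprema over the shells are summable uniformly in $R$.

We also need an interpolation bound. For $q$ points of spacing $1/q$ in $[0,2]$, the coefficient norms of the Lagrange polynomials add up to at most

$$\sum_{a=1}^q\frac{(3q)^{q-1}}{(a-1)!\,(q-a)!}\le(6e)^q.$$

On a product $\Gamma$ of $d$ such grids, a polynomial of degree less than $q$ in each coordinate therefore satisfies

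$$\|g\|_1\le(6e)^{dq}\max_\Gamma|g|.\tag{26}$$

### B. Solve-Based Methods

Suppose $q\le n$ and $4M\le q^d$, and let $\Omega=\{1,\dots,q\}^d$. Choose functions $\psi_a$, $a\in\Omega$, that equal one at $a$ and vanish on the rest of $\Omega$.

- For finite $m$, take translates of a fixed smooth bump supported in $|x|<1/2$.
- For $m=\infty$, take $\psi_a(x)=L_a(x/q)\exp\{D(\|a\|^2-\|x\|^2)/q^2\}$, where $L_a$ is the Lagrange polynomial of the grid $\Omega/q$. By (26), $C^{-q}\psi_a$ is a test function of width $q$.

Let $\Psi$ have these functions, sampled on $V$, as its columns. Let $X$ be a symmetric matrix indexed by $\Omega$, with independent centered Gaussian entries on and above the diagonal. The variances are two on the diagonal and one elsewhere. Set

$$P=\tfrac12I+\delta\,\Psi X\Psi^T.$$

Then $P_{aa}=\frac12+\delta X_{aa}$ for $a\in\Omega$, and one product with $X$ determines one product with $P$.

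With probability at least $0.9$, the standard Gaussian bounds $\max|X_{ab}|\le C\sqrt{\log2q}$ and $\|X\|_2\le Cq^{d/2}$ both hold. On this event $P$ is positive definite and lies in $\mathcal P_{p,m}$, provided that

$$\delta=\frac{c\,q^{-\nu}}{\sqrt{\log2q}}\quad(m<\infty),\qquad\qquad\delta=C^{-q}\quad(m=\infty).\tag{27}$$

For finite $m$, this holds because the bumps have disjoint supports, $f_j$ vanishes for $|x-j|>q$, and $\nu>d/2$. For $m=\infty$, it follows from Lemma 4 and from $\|\Psi\|_2\le C^q$, which is a consequence of (24).

We now use Gaussian conditioning, as in the query lower bounds of [21]. Run the method on this random $P$, stopping it after $M$ products even if $P$ is outside the class. Condition on its random choices and on the corresponding products with $X$. Let $H$ project onto the orthogonal complement of the vectors applied to $X$.

Each query is fixed by the earlier answers, and $X$ is isotropic for the Frobenius inner product. Successive conditioning therefore shows that $X$ is distributed as a known matrix plus $HX'H$, where $X'$ is an independent copy of $X$. In particular, $X_{aa}$ is conditionally Gaussian with variance $2H_{aa}^2$.

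Since $\operatorname{tr}(I-H)\le q^d/4$, at least half of the nodes of $\Omega$ have $H_{aa}\ge1/2$. At such a node, any estimate of $X_{aa}$ errs by more than $1/4$ with probability at least $0.7$. So, for a uniformly random $a\in\Omega$, the error in $P_{aa}$ exceeds $\delta/4$ with probability at least $0.35$. With probability at least $0.25$, this happens while $P$ is in the class. Some fixed $P$ in the class and some fixed $a$ thus force $\epsilon\ge\delta/8$.

Choose the largest $q$ for which (27) gives $\delta>8\epsilon$. For small $\epsilon$ it is at most $1/\epsilon\le n$, and we conclude that $M>q^d/4$. This proves Theorem 2(a) for $\mathcal P_{p,m}$ and $\mathcal P_{p,\infty}$. The inclusion $\frac34\mathcal P_{1,\infty}\subset\mathcal A$ gives the remaining case. ∎

### C. Aliasing Estimators

Here let $E=BB^T-I$. The error of (1) at node $i$ is $[PE]_{ii}$, which is linear in $P$.

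*1) Finite smoothness:* Again suppose $q\le n$ and $4M\le q^d$. For $i\in\Omega$, let $X$ be symmetric, with independent random signs at the positions $(i,j)$, $j\in\Omega$, and zeros outside these positions and their transposes. Then $\|X\|_2\le2q^{d/2}$, and $\frac12I+\delta X\in\mathcal P_{p,m}$ for $\delta=cq^{-\nu}$.

Averaging over the signs gives $\epsilon^2\ge\delta^2\,\mathbb E\sum_{j\in\Omega}E_{ji}^2$. The principal submatrix of $E$ on $\Omega$ has eigenvalue $-1$ with multiplicity at least $q^d-M$. Averaging over $i$ therefore gives $\epsilon^2\ge\frac34\delta^2$. Taking $q=\lfloor c\epsilon^{-1/\nu}\rfloor$ contradicts this, so $M\ge c\epsilon^{-d/\nu}$.

*2) Functions at many scales:* For the analytic classes, let $R_s=qK^s$ for $s=1,\dots,T$, and assume $2R_T\le n$. The integer $K\ge2$ will depend only on $d$. With $y=x/R_s$, define

$$g_s(x)=e^{-D\|y\|^2},\qquad\quad f_{s,\alpha}(x)=y_1^q\,y^\alpha e^{-3D\|y\|^2},\quad\alpha\in\{0,\dots,q-1\}^d.$$

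Let $\Phi$ have the $Tq^d$ columns $R_s^{-d/2}f_{s,\alpha}$, sampled on $V$. We first bound $\Phi^T\Phi$ from below.

The nodes in $(R_s,2R_s]^d$ split into $(R_s/q)^d$ disjoint grids, each of spacing $1/q$ in the variable $y$. On them, $y_1^qe^{-3D\|y\|^2}\ge e^{-12dD}$. Applying (26) on each grid shows that every diagonal block of $\Phi^T\Phi$ is at least $C_0^{-q}I$, where $C_0$ depends only on $d$.

For $t<s$, (24) gives

$$|f_{s,\alpha}(x)|\le K^{-q(s-t)}|x/R_t|^q,\qquad\quad|x/R_t|^q\,|f_{t,\beta}(x)|\le e^{-\|x/R_t\|^2/2}.$$

The entries of block $(s,t)$ thus have magnitude at most $2^dK^{-q(s-t)}$. Outside the diagonal blocks, the absolute row sums are at most $4(2q)^dK^{-q}$. Fix $K$ so that this is at most $\frac12C_0^{-q}$ for every $q\ge1$. Then

$$\Phi^T\Phi\succeq\tfrac12C_0^{-q}I.\tag{28}$$

*3) Consequences of accuracy:* Write $\|\cdot\|_{L^2}$ for the root-mean-square over $B$. Let $\phi$ be a test function of width $R_s$. By Lemma 4, both $\frac12I$ and $\frac12I+\kappa\phi\phi^T$ belong to the class, where $\kappa=C^{-q}$ for $\mathcal A$ and $\kappa=C^{-q}R_T^{-p}$ for $\mathcal P_{p,\infty}$. Subtracting the two errors gives

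$$\|\phi(i)(E\phi)_i\|_{L^2}\le\epsilon':=2\epsilon/\kappa.$$

Apply this to $g$, $g+f$, and $g-f$, with $g=g_s$ and $f=f_{s,\alpha}$. It follows that $g(i)(Eg)_i$ and $f(i)(Eg)_i+g(i)(Ef)_i$ both have $L^2$ norm at most $\epsilon'$. Since $|f|,|g|\le1$, eliminating $(Eg)_i$ yields

$$\|g_s(i)^2(Ef_{s,\alpha})_i\|_{L^2}\le2\epsilon'.$$

For $t\le s$, (24) gives $|f_{t,\beta}(i)|\le g_s(i)^2e^{-\|i/R_t\|^2/2}$. Sum over $i$ and normalize. Every entry in block $(t,s)$ of $\Phi^TE\Phi$ then has $L^2$ norm at most $2^{d+1}\epsilon'K^{-d(s-t)/2}$. The symmetry of $E$ covers the other blocks, so

$$\mathbb E\|\Phi^TE\Phi\|_F^2\le C\,Tq^{2d}\epsilon'^2.\tag{29}$$

*4) Rank:* Suppose $M\le Tq^d/2$. The kernel of $B^T\Phi$ has dimension at least $Tq^d/2$, and on it $\Phi^TE\Phi$ acts as $-\Phi^T\Phi$. By (28),

$$\|\Phi^TE\Phi\|_F^2\ge\tfrac18Tq^dC_0^{-2q}$$

for every $B$. Comparison with (29) gives $\epsilon'\ge C^{-q}$. Hence $\epsilon\ge C^{-q}$ on $\mathcal A$, and $\epsilon\ge C^{-q}K^{-pT}$ on $\mathcal P_{p,\infty}$.

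Take $q=\lfloor c\log(1/\epsilon)\rfloor$ with $c$ small. For $\mathcal A$, take $T=\lfloor\log_K(n/2q)\rfloor$, which is at least a constant multiple of $\log n$. For $\mathcal P_{p,\infty}$, take $T=q$, which is allowed because $2qK^q\le1/\epsilon\le n$. In each case the lower bound on $\epsilon$ just obtained is false. Therefore $M>Tq^d/2$, which completes the proof of Theorem 2(b). ∎
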